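# The optimal kernel-free error bound for Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Savvides, Luu and Puolamäki (2024) asked for the tightest bound on the posterior loss of a regression model that holds for every Gaussian process (GP) prior with a translation-invariant kernel, bounded signal variance and bounded gradient covariance. We determine this bound up to constant factors for $n$ random training points in a $p$-dimensional cube. It *grows* as $n^{p/(p+2)}$, and a nearest-neighbour formula attains it. The growth occurs at interior test points, even for a constant regression function, and within every neighbourhood of every kernel. It follows that GP regression with a Baire-generic fixed kernel diverges almost surely. We then determine what changes if only kernels with at least the marginal likelihood of the true kernel are kept. With prior bounds on $s$ derivatives, the optimal excess loss has order $n^{(p-2s)/(p+2s)}$, so gradient information gives a vanishing bound only in dimension one. We also prove the conjecture of Savvides et al. on non-negative kernels.

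## 1 INTRODUCTION

After training a regression model $\hat f$, we often need to know how wrong it is at one unlabelled point $\mathbf x^*$. A GP prior on the true function gives an answer, the expected posterior loss, but the answer depends on a kernel that the user can rarely justify. It would be preferable to state only how large the function and its gradient are, and to get a bound that covers every kernel compatible with this statement.

Savvides et al. (2024) proposed this approach for translation-invariant kernels. They split the loss into the posterior variance and the squared distance between $\hat f$ and the posterior mean, which they call the squared bias. The bias is the difficult part. Their general bound on it contains the norm $\|\mathbf y\|$ of the label vector, which has order $\sqrt n$. They regard this factor as conservative and suggest a bounded replacement.

There is a natural reason to expect that the factor can be removed. If $\mathbf x^*$ is surrounded by data, the posterior variance tends to zero uniformly over the class. Every admissible prior is then confident about $f(\mathbf x^*)$, and one expects them all to agree with the nearby labels.

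We prove that they do not agree. For $n$ random points in $[0,1]^p$, the posterior means at $\mathbf x^*$ fill an interval of length

$$\Theta\big(n^{p/(2p+4)}\big).$$

This holds for every continuous regression function other than zero, including a constant. It holds at every interior point, subject to a symmetry condition at the centre of the cube. Bounding more derivatives lowers the exponent but leaves it positive. Restricting to a neighbourhood of a given kernel changes only the constant. We also give a matching upper bound, which solves the problem of Savvides et al. up to constants for all regressors at once.

The obvious repair is to discard kernels that explain the data badly, and we determine how much it helps. Suppose that the data come from a GP, that $s$ derivatives are bounded, and that we keep only kernels whose marginal likelihood is at least that of the true kernel. The predictions then have a spread of order $n^{(p-2s)/(2p+4s)}$. They agree in the limit if and only if $2s>p$.

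Sect. 2 reviews earlier work. Sect. 3 states the problem and the results, and Sect. 4 compares the available bounds on an example. Sect. 5 discusses limitations and Sect. 6 concludes. Proofs not given in the text are in Appendix A.

## 2 RELATED WORK

The closest work is Savvides et al. (2024), which supplies the problem, the kernel class and the conjecture proved in Sect. 3.5. It gives no lower bound for growing samples at a fixed noise level. Capone et al. (2022) bound the error when the form of the kernel is known and its length scales are not, and they also meet the factor $\|\mathbf y\|$. Bounding the posterior variance through the number of nearby points, as we do in Theorem 1, follows Lederer et al. (2019).

The set of posterior means generated by a class of priors is a classical object in robust Bayesian analysis. Chamberlain and Leamer (1976) and Leamer (1982) describe it for linear regression, with no translation-invariance constraint. Stephenson et al. (2022) search numerically near a given GP kernel for one that changes a decision. Their procedure can detect sensitivity, but it gives no rates and cannot certify robustness. We give matching upper and lower rates, for neighbourhoods larger than their multiplicative spectral bands.

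The theory of misspecified kriging gives positive results under control of the spectral density (Stein, 1999; Wang et al., 2020) or under contiguity of the estimated and true models (Putter and Young, 2001). Negative results usually fix the kernel and vary the target. Vazquez and Bect (2009) relate pointwise consistency for all continuous targets to the Lebesgue constant. Hou and Li (2026) construct kernels with poor worst-case bias over a Hölder ball, using targets that change with the regularisation level. Our target is prescribed and can be constant. Our category argument is in the spirit of Freedman (1965).

Flexible spectral kernels are commonly fitted by marginal likelihood (Wilson and Adams, 2013), and marginal likelihood is known empirically to overfit rich kernel families (Ober et al., 2021). We are not aware of an earlier sharp rate, or critical dimension, for the effect of such overfitting on a prediction.

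## 3 THEORY

### 3.1 Definitions and setting

The labels are $y_i=f(\mathbf x_i)+\epsilon_i$ for $i\in[n]$, with independent $N(0,\sigma^2)$ noise and fixed $\sigma>0$. Except in Theorem 1, the $\mathbf x_i$ are i.i.d. with a continuous, strictly positive density $\rho$ on $\mathcal X=[0,1]^p$.

We write a translation-invariant kernel as a function of the lag, $k(\mathbf x)=\int\cos(\boldsymbol\omega^\top\mathbf x)\,d\mu(\boldsymbol\omega)$, where the spectral measure $\mu$ is finite and symmetric. Put

$$\mathbf K=[k(\mathbf x_i-\mathbf x_j)],\qquad \mathbf G=\mathbf K+\sigma^2\mathbf I,\qquad \boldsymbol\alpha=\mathbf G^{-1}\mathbf y,\qquad \mathbf w_k(\mathbf x)=\mathbf G^{-1}[k(\mathbf x-\mathbf x_i)]_i .$$

The posterior mean is $\bar f_k(\mathbf x)=\mathbf w_k(\mathbf x)^\top\mathbf y$, and we denote the posterior variance by $\mathcal V_k(\mathbf x)$. The expected posterior loss of $\hat f$ is

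$$L_k(\mathbf x^*)=\sigma^2+\mathcal V_k(\mathbf x^*)+\big(\hat f(\mathbf x^*)-\bar f_k(\mathbf x^*)\big)^2 .$$

The signal variance is $\sigma_0^2=k(\mathbf 0)$ and the gradient covariance is $\mathbf C=\int\boldsymbol\omega\boldsymbol\omega^\top d\mu$. We write $\|\mathbf x\|_{\mathbf C}^2=\mathbf x^\top\mathbf C\mathbf x$. Given $\tilde\sigma_0>0$ and $\tilde{\mathbf C}\succ0$, let $\mathbb F$ be the class of kernels with $\sigma_0\le\tilde\sigma_0$ and $\mathbf C\preceq\tilde{\mathbf C}$.

**Problem 1** (after Savvides et al., 2024)**.** *Find an efficiently computable upper bound that is as close as possible to $U^*(\mathbf x^*)=\sup_{k\in\mathbb F}L_k(\mathbf x^*)$.*

To include higher derivatives, fix an integer $s\ge1$ and $M>0$. Write $\langle\boldsymbol\omega\rangle=(1+\|\boldsymbol\omega\|^2)^{1/2}$ and define

$$|k|_s=\int\langle\boldsymbol\omega\rangle^{2s}d\mu,\qquad \mathcal K=\{k:|k|_s\le M\}.$$

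This bounds the prior variances of the function and its derivatives up to order $s$. The class $\mathbb F$ lies between two such classes with $s=1$. We give $\mathcal K$ the topology of uniform convergence on compact sets, which makes it a compact metrisable space.

All rates are expressed through a frequency scale $R$ and an effective dimension $N$:

$$R=n^{1/(p+2s)},\qquad N=R^p,\qquad\text{so that}\quad N/n=R^{-2s}.$$

"With high probability" (whp) means with probability tending to one. The positive constants $c,C$ may change between occurrences. They depend on the fixed objects of a statement, but not on $n$, the sample or $\hat f$.

### 3.2 Upper bound

The first result holds for any data. Take the $m$ training points closest to $\mathbf x^*$ in $\|\cdot\|_{\tilde{\mathbf C}}$. Let $\bar d_m$ be their mean distance from $\mathbf x^*$, let $\bar y_m$ be their mean label, and put $\hat{\mathcal V}_m=\bar d_m^{\,2}+\sigma^2/m$.

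**Theorem 1.** *For every data set, test point and regressor,*

$$U^*(\mathbf x^*)\le U(\mathbf x^*):=\sigma^2+\min_{m\in[n]}\left\{\hat{\mathcal V}_m+\Big(|\hat f(\mathbf x^*)-\bar y_m|+\frac{\|\mathbf y\|}{\sigma}\hat{\mathcal V}_m^{1/2}\Big)^2\right\}.$$

*Proof.* Write $\bar y_m=\mathbf v^\top\mathbf y$, fix $k\in\mathbb F$, and let $\mathbf w=\mathbf w_k(\mathbf x^*)$. Under this prior, $E(f(\mathbf x)-f(\mathbf x'))^2\le\|\mathbf x-\mathbf x'\|_{\tilde{\mathbf C}}^2$, because $2-2\cos u\le u^2$. Minkowski's inequality and orthogonality of the posterior error give

$$\hat{\mathcal V}_m\ge E\big(f(\mathbf x^*)-\mathbf v^\top\mathbf y\big)^2=\mathcal V_k(\mathbf x^*)+(\mathbf v-\mathbf w)^\top\mathbf G(\mathbf v-\mathbf w).$$

Hence $\mathcal V_k(\mathbf x^*)\le\hat{\mathcal V}_m$ and $\sigma^2\|\mathbf v-\mathbf w\|^2\le\hat{\mathcal V}_m$. Now apply the Cauchy–Schwarz inequality to $(\mathbf v-\mathbf w)^\top\mathbf y$. □

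Computing $U$ takes $n$ distances and one sort. The last step of the proof looks wasteful, since it allows the weights to be aligned with the entire label vector. We show next that it loses only a constant.

### 3.3 Lower bound

We use the following condition, where $\mathbf 1=(1,\dots,1)$.

**Condition A.** *The function $f$ is fixed, continuous on $\mathcal X$ and not identically zero, and $\mathbf x^*$ is interior to $\mathcal X$. If $\mathbf x^*=\mathbf 1/2$, then also $\rho(\mathbf x)\equiv\rho(\mathbf 1-\mathbf x)$ and $f(\mathbf x)+f(\mathbf 1-\mathbf x)\not\equiv0$.*

The centre is special because every kernel predicts zero there from a symmetric design with odd labels. The following is our main result.

**Theorem 2.** *Assume Condition A, and let $\mathcal U$ be any non-empty open subset of $\mathcal K$. Then whp $\sup_{k\in\mathcal K}\mathcal V_k(\mathbf x^*)\le CN/n$, whereas*

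$$c\sqrt N\le\sup_{k,k'\in\mathcal U}\big|\bar f_k(\mathbf x^*)-\bar f_{k'}(\mathbf x^*)\big|\le C\sqrt N .$$

*The lower bound is achieved within a list of $2^{p+1}$ kernels that depends on $n$ but not on the sample.*

*Idea of the proof.* The complete proof is in Appendices A.1–A.3. Here we describe the mechanism for $p=1$ and $f\equiv1$.

Take a kernel whose frequencies are $\pm3\pi,\pm5\pi,\dots$ and one further pair $\pm\Omega$. Checking each frequency shows that its posterior mean $g$ obeys

$$g(0)+g(1)=-\frac{\Omega^2-\pi^2}{\pi}\int_0^1g(x)\sin(\pi x)\,dx .$$

With $\Omega^2$ a small multiple of $\sqrt N$, the spectral weights can be chosen so that $g$ fits the constant well in mean square. The integral is then bounded away from zero, so $g$ has a spike of height of order $\sqrt N$ at an endpoint.

Next, we add to the kernel a faint echo at the lag between that endpoint and $\mathbf x^*$. The echo copies the large residuals at the endpoint to the prediction at $\mathbf x^*$. In higher dimensions, the spike has to be forced into a corner to obtain the full order $\sqrt N$.

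Theorem 2 solves Problem 1 up to constants.

**Corollary 1.** *Under Condition A, whp and simultaneously for all regressors,*

$$c\big(\hat f(\mathbf x^*)^2+n^{p/(p+2)}\big)\le U^*(\mathbf x^*)\le U(\mathbf x^*)\le C\big(\hat f(\mathbf x^*)^2+n^{p/(p+2)}\big).$$

*Proof.* Take $s=1$ and $M$ so small that $\mathcal K\subset\mathbb F$. Theorem 2 gives $U^*\ge cN$, and kernels tending to zero give $U^*\ge\hat f(\mathbf x^*)^2$. For the upper bound take $m=\lceil n/N\rceil$. Then whp $\bar d_m\le C/R$ and $\|\mathbf y\|\le C\sqrt n$. Thus $\hat{\mathcal V}_m\le CN/n$ and $|\bar y_m|\le\|\mathbf y\|/\sqrt m\le C\sqrt N$. □

The kernels in Theorem 2 change with $n$. Because they occur in every open set, the divergence also holds for fixed kernels.

**Theorem 3.** *Assume Condition A and let $0<a_n=o(\sqrt N)$. There is a dense $G_\delta$ set of kernels $k\in\mathcal K$, all having spectral measures of full support, for each of which*

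$$\limsup_{n\to\infty}|\bar f_k(\mathbf x^*)|/a_n=\infty\quad\text{almost surely.}$$

### 3.4 Kernels supported by the data

Now let $f$ be drawn from a GP with kernel $k_0$, independently of the design and the noise. Up to a constant, the log marginal likelihood of $k$ is $\ell(k)=-\frac12\mathbf y^\top\mathbf G^{-1}\mathbf y-\frac12\log\det\mathbf G$. For $\tau\ge0$, define

$$\mathcal K_\tau=\{k\in\mathcal K:\ell(k)\ge\ell(k_0)-\tau\}.$$

This set contains every kernel within $\tau$ of the maximum of $\ell$ over $\mathcal K$. Write $\|g\|_n^2=n^{-1}\sum_ig(\mathbf x_i)^2$.

**Theorem 4.** *Let $|k_0|_s<M$ and $\mathbf x^*\in\mathcal X$. The following hold whp.*

1. *Simultaneously for all $\tau\ge0$ and $k\in\mathcal K_\tau$,*
$$\|\bar f_k-f\|_n^2\le C\,\frac{N+\tau}{n},\qquad\big(\bar f_k(\mathbf x^*)-f(\mathbf x^*)\big)^2\le C\,\frac{N(N+\tau)}{n}.$$
2. *Every number within $cN/\sqrt n$ of $f(\mathbf x^*)$ equals $\bar f_k(\mathbf x^*)$ for some $k\in\mathcal K_0$ with $\sup|k-k_0|\le CN/n$.*

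*Consequently, whp,*

$$\inf_{\hat f}\sup_{k\in\mathcal K_0}L_k(\mathbf x^*)-\sigma^2=\Theta\big(n^{(p-2s)/(p+2s)}\big).$$

When $2s>p$, maximising the marginal likelihood over the whole infinite-dimensional class is therefore pointwise consistent, and so is any approximate maximiser with error $O(N)$. When $2s<p$, any prescribed value is whp the prediction of a kernel that is uniformly close to the true one and fits the data at least as well. In both cases the spread is at least of order $\sqrt N$ posterior standard deviations.

### 3.5 Non-negative kernels

Savvides et al. (2024, Sect. 5) conjectured that their cosine lower bound on a kernel improves when the kernel is non-negative. This is true.

**Theorem 5.** *If $k\in\mathbb F$ is non-negative on $\mathbb R^p$ and $\sigma_0>0$, then*

$$k(\mathbf x)\ge\frac{\sigma_0^2}{2}\left(1+\cos\frac{\sqrt2\,\|\mathbf x\|_{\mathbf C}}{\sigma_0}\right)\qquad\text{whenever }\|\mathbf x\|_{\mathbf C}\le\frac{\pi\sigma_0}{\sqrt2}.$$

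*Equality holds for $k(x)=\cos^2(x/\sqrt2)$.*

Non-negativity does not cure the bias. If $k_0$ is an RBF kernel plus a positive constant, all kernels in Theorem 4(2) are positive for large $n$.

## 4 EXAMPLE

Take $f\equiv1$, a uniform design, an interior test point and the perfect regressor $\hat f\equiv1$. Table 1 compares bounds on the bias $|\hat f(\mathbf x^*)-\bar f_k(\mathbf x^*)|$.

**Table 1:** Orders in probability. SLP denotes Savvides et al. (2024).

| Quantity | Order | Extra assumption |
|---|---|---|
| SLP, Theorem 5 | $n^{1/2}$ | none |
| Our Theorem 1 | $n^{1/2-1/(p+2)}$ | none |
| **Supremum over $\mathbb F$** | $n^{1/2-1/(p+2)}$ | none |
| SLP, Theorem 6 | $O(1+n^{1/2-1/p})$ | diagonal kernel matrix |
| SLP, Theorem 7 | $O(1)$ | uniformly random direction of $\boldsymbol\alpha$ |

The last two bounds eventually fall below the supremum, so their extra assumptions cannot be dropped. No bounded replacement for $\|\mathbf y\|/\sigma$ is valid over the whole class.

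## 5 DISCUSSION & FUTURE WORK

**Standard kernels.** Theorem 3 is a topological statement. It does not say that a Matérn kernel diverges on a smooth target. It says that translation invariance and upper bounds on derivatives cannot explain why standard kernels behave well.

**Geometry.** The proof of Theorem 2 uses the corners of the cube and a density that is positive there. We have not determined the order for smoothly vanishing densities or for test points outside the cube. Theorem 1 remains valid in those cases.

**Likelihood thresholds.** We have shown that Theorem 4(1) is sharp pointwise for $\tau=O(N)$, and leave larger $\tau$ open. We also leave open whether the exact likelihood maximiser is pointwise consistent when $2s\le p$.

**Constants.** The lower bounds are asymptotic. We have not estimated the sample size at which the growth becomes visible.

## 6 CONCLUSION

For random training points in a cube, the best bound on the posterior loss that follows from translation invariance and gradient information has order $n^{p/(p+2)}$. It can be computed by sorting distances. To obtain a vanishing excess loss, one must restrict the kernels further. Requiring the marginal likelihood of the true kernel suffices exactly when more than $p/2$ derivatives are bounded.

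## A PROOFS

### A.1 Notation and auxiliary lemmas

Write $e_{\boldsymbol\omega}(\mathbf x)=e^{\mathrm i\boldsymbol\omega^\top\mathbf x}$ and $\tilde v(\boldsymbol\omega)=\int v\,e_{\boldsymbol\omega}\,d\mathbf x$. In matrix expressions, a function stands for its vector of values at the training points. If $g=\int e_{\boldsymbol\omega}\,d\gamma$ for a finite complex measure $\gamma$, we denote that measure by $\gamma_g$.

We use three standard facts about the reproducing kernel Hilbert space $\mathcal H_k$.

- **(R1)** $\mathcal H_k$ consists of the real $g$ with $\gamma_g\ll\mu$ and $\|g\|_k^2=\int|d\gamma_g/d\mu|^2d\mu<\infty$.
- **(R2)** $\|g\|_{k+k'}^2=\min\{\|h\|_k^2+\|h'\|_{k'}^2:h+h'=g\}$.
- **(R3)** $\bar f_k$ minimises $\|\mathbf y-g\|^2+\sigma^2\|g\|_k^2$ over $\mathcal H_k$. The minimum is $\sigma^2\mathbf y^\top\mathbf G^{-1}\mathbf y$.

For fixed $A\ge1$, divide $\mathcal X$ into $\lceil AR\rceil^p$ equal cubes, called *$A$-cells*. By Chernoff's bound, whp each contains between $cn/(AR)^p$ and $Cn/(AR)^p$ training points, with $c,C$ independent of $A$.

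**Lemma 1.** *Fix $\mathbf x\in\mathcal X$. Whp there is a vector $\mathbf v$, depending only on the design, such that*

$$\|\mathbf v\|^2\le CN/n,\qquad|e_{\boldsymbol\omega}(\mathbf x)-\mathbf v^\top e_{\boldsymbol\omega}|\le C\sqrt{N/n}\,\|\boldsymbol\omega\|^s\quad\text{for all }\boldsymbol\omega.\tag{1}$$

*On this event, $\sigma^2\|\mathbf w_k(\mathbf x)\|^2\le\mathcal V_k(\mathbf x)\le CN/n$ for all $k\in\mathcal K$.*

*Proof.* We use local polynomial weights (see Tsybakov, 2009). If $\|\mathbf x_i-\mathbf x\|\le1/R$, let $\mathbf u_i$ list the monomials of degree less than $s$ in $R(\mathbf x_i-\mathbf x)$, starting with the constant. Otherwise let $\mathbf u_i=\mathbf 0$.

By Chebyshev's inequality, $\mathbf S=(N/n)\sum_i\mathbf u_i\mathbf u_i^\top$ converges in probability to a positive definite matrix. Let $v_i$ be the first entry of $(N/n)\mathbf S^{-1}\mathbf u_i$. These weights reproduce polynomials of degree less than $s$ at $\mathbf x$. Whp at most $Cn/N$ of them are non-zero, and each has modulus at most $CN/n$. Taylor's formula gives (1).

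The vector $\mathbf w_k(\mathbf x)$ minimises $\int|e_{\boldsymbol\omega}(\mathbf x)-\mathbf w^\top e_{\boldsymbol\omega}|^2d\mu+\sigma^2\|\mathbf w\|^2$, and the minimum is $\mathcal V_k(\mathbf x)$. Comparison with $\mathbf v$ proves the rest. □

For an even function $q\ge0$, define the kernel $k_q(\mathbf x)=n^{-1}\int q(\boldsymbol\omega)\cos(\boldsymbol\omega^\top\mathbf x)\,d\boldsymbol\omega$, with kernel matrix $\mathbf K_q$.

**Lemma 2.** *Fix $A\ge1$. Whp, every $q$ with*

$$q(\boldsymbol\omega)\le2^p\prod_j\big(1+\omega_j^2/(AR)^2\big)^{-1}\tag{2}$$

*satisfies $\|\mathbf K_q\|\le C$. Moreover, for every kernel $k$ and $t\geq0$ with $k+tk_q\in\mathcal K$,*

$$\Big|\bar f_{k+tk_q}(\mathbf x^*)-\bar f_k(\mathbf x^*)-t\sum_ik_q(\mathbf x^*-\mathbf x_i)\alpha_i\Big|\le Ct\sqrt{N/n}\,\|\mathbf K_q\boldsymbol\alpha\|,\tag{3}$$

*where $\boldsymbol\alpha$ belongs to $k$. The constants do not depend on $A$.*

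*Proof.* By (2), $\mathbf K_q\preceq n^{-1}(2\pi AR)^p[\exp(-AR\|\mathbf x_i-\mathbf x_j\|_1)]$. The counts in the $A$-cells bound the row sums of this matrix by $C$, and hence also its norm.

Let $\mathbf w=\mathbf w_{k+tk_q}(\mathbf x^*)$. Then

$$\mathbf w^\top\mathbf y=\mathbf w^\top(\mathbf G+t\mathbf K_q)\boldsymbol\alpha-t\mathbf w^\top\mathbf K_q\boldsymbol\alpha=\sum_i(k+tk_q)(\mathbf x^*-\mathbf x_i)\alpha_i-t\mathbf w^\top\mathbf K_q\boldsymbol\alpha .$$

Lemma 1 bounds $\|\mathbf w\|$. □

### A.2 Approximation with a restricted spectrum

We begin in one dimension, with all integrals over $[0,1]$. Fix an integer $m\ge1$. The functions $e_\lambda$ with $\lambda\in\Gamma=\pi(m+2\mathbb Z)$ form an orthonormal basis of $L^2[0,1]$. Let $\Gamma^0=\Gamma\cap[-\pi m,\pi m]$, which has $m+1$ points, and let $Z=\Gamma\setminus\Gamma^0$. Let $P$ be the orthogonal projection onto $\mathcal E=\operatorname{span}\{e_\lambda:\lambda\in\Gamma^0\}$. Put

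$$D(\omega)=1-(-1)^me^{\mathrm i\omega},\qquad\Lambda(\omega)=\prod_{\lambda\in\Gamma^0}(\omega-\lambda).$$

The function $D/\Lambda$ is entire, with zero set $Z$. For $\lambda\in\Gamma$ we have $\int_0^1e_{-\lambda}e_\omega=\mathrm iD(\omega)/(\omega-\lambda)$. By partial fractions, the relation

$$\tilde v=DT/\Lambda\tag{4}$$

is a linear bijection between functions $v\in\mathcal E$ and polynomials $T$ of degree at most $m$.

Call $\Theta$ *admissible* if it is a symmetric set of $m-1$ distinct real numbers outside $Z$. Put $Q(\omega)=\prod_{\theta\in\Theta}(\omega-\theta)$ and define $\phi\in\mathcal E$ by $\tilde\phi=DQ/\Lambda$. Then $\tilde\phi$ vanishes on $Z\cup\Theta$. Also $\phi$ is real, because $Q/\Lambda$ is real and even. The polynomial $\omega^2Q-\Lambda$ has degree at most $m$, so (4) gives a $v\in\mathcal E$ such that

$$\omega^2\tilde\phi(\omega)=\int e_\omega\,d\vartheta,\qquad\vartheta=\delta_0-(-1)^m\delta_1+v\,dx .$$

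In $p$ dimensions, make such a choice $(m_j,\Theta_j)$ in each coordinate, and put $\phi=\bigotimes_j\phi_j$ and $\vartheta=\bigotimes_j\vartheta_j$. For $\Omega>0$, define the symmetric set

$$\Sigma=\{\pm\Omega\}^p\cup\bigcup_j\{\boldsymbol\omega:\omega_j\in Z_j\cup\Theta_j\}.$$

On $\Sigma$ we have $\tilde\phi(\boldsymbol\omega)\prod_j\omega_j^2=\Omega^{2p}\tilde\phi(\boldsymbol\omega)$. Therefore

$$\int g\,d\vartheta=\Omega^{2p}\int_{\mathcal X}g\phi\qquad\text{whenever }\gamma_g\text{ is carried by }\Sigma.\tag{5}$$

The next lemma shows that functions obeying (5) still approximate any target at an affordable cost. We measure cost with the weight

$$\varpi(\boldsymbol\omega)=(\Omega+\|\boldsymbol\omega\|)(1+\|\boldsymbol\omega\|/R)^{s-1}.$$

**Lemma 3.** *Fix the $m_j$, admissible $\Theta_j$, a real $f\in L^2(\mathcal X)$ and $\delta>0$. There is an $\eta>0$ with the following property. Let $\Omega$ be a point of $\pi(\frac12+\mathbb Z)$ nearest to $(\eta\sqrt R)^{1/2}$. For all large $n$ there is a real $g_0$, with $\gamma_{g_0}$ carried by $\Sigma$, such that*

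$$\|g_0-f\|_{L^2(\mathcal X)}\le\delta,\qquad\sup_{\mathcal X}|g_0|\le C\sqrt N,\qquad\int\varpi\,d|\gamma_{g_0}|\le\delta R\sqrt N .$$

*Proof.* The constants in this proof do not depend on $\eta\in(0,1]$, provided $n$ is large enough for the given $\eta$. Steps 1 and 2 are one-dimensional.

*Step 1: interpolation.* Let $\Theta'=\Theta\cup\{\pm\Omega\}$, and let $v$ and $T$ be related by (4). Lagrange interpolation at the $m+1$ points of $\Theta'$ gives

$$T(\omega)=\sum_{\theta\in\Theta}T(\theta)\frac{Q(\omega)}{(\omega-\theta)Q'(\theta)}\,\frac{\omega^2-\Omega^2}{\theta^2-\Omega^2}+\sum_{\theta=\pm\Omega}T(\theta)\frac{Q(\omega)(\omega+\theta)}{2\theta\,Q(\theta)}.$$

In the first sum, $|T(\theta)|\le C|\tilde v(\theta)|$ and the polynomials have bounded coefficients. In the second, $|D(\theta)|=\sqrt2$, so $|T(\theta)|\le C\Omega^{m+1}|\tilde v(\theta)|$, and the polynomials have coefficients $O(\Omega^{1-m})$. Hence

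$$\|v\|_{L^2}\le C\Omega^2\max_{\theta\in\Theta'}|\tilde v(\theta)|.$$

Thus the map $v\mapsto(\tilde v(\theta))_{\theta\in\Theta'}$ from $\mathcal E$ to $\mathbb C^{m+1}$ has an inverse of norm $O(\Omega^2)$. So does its transpose, which is $(a_\theta)\mapsto P\sum a_\theta e_\theta$. For each $F\in\mathcal E$ of unit norm, we therefore have

$$E=\sum_{\theta\in\Theta'}a_\theta e_\theta\quad\text{with}\quad PE=F,\qquad\sum|a_\theta|\le C\Omega^2 .$$

*Step 2: pushing the error to the boundary.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one near zero. Put $\chi_0=1$, and $\chi_l(x)=\chi(2^lx)+\chi(2^l(1-x))$ for $l\ge1$. Regarding elements of $\mathcal E$ as trigonometric sums on $\mathbb R$, define

$$E_l=E\chi_l+P\big(E(1-\chi_l)\big).$$

Then $E_0=E$. Choose $J$ with $R\le2^J<2R$. On $[0,1]$ we have $E_J-F=(I-P)(E\chi_J)$, so

$$\|E_J-F\|_{L^2}\le C\Omega^2R^{-1/2}\le C\eta,\qquad\sup|E_J|\le C\sqrt R.\tag{6}$$

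Let $r_l=\Omega+2^l$ and $[g]_l=\int(1+|\omega|/r_l)^s\,d|\gamma_g|$. This norm is submultiplicative, $[E]_l\le C\Omega^2$, and $[\chi_l]_l\le C$. The projected term in $E_l$ has fixed frequencies and coefficients $O(\Omega^2)$. Hence $[E_l]_l\le C\Omega^2$. Since $r_{l+1}\le2r_l$, also $[E_{l+1}]_l\le C\Omega^2$.

Let $u_l=(\chi_l-\chi_{l+1})1_{[0,1]}$. For $l\ge1$ this is a sum of two translated or reflected dilates, at scale $2^{-l}$, of a fixed smooth compactly supported function. The function $u_0$ is also smooth and compactly supported. So $|\tilde u_l(\omega)|\le C2^{-l}(1+2^{-l}|\omega|)^{-s-2}$. Define

$$d_l=\sum_{\lambda\in Z}\Big(\sum_{\theta\in\Theta'}a_\theta\,\tilde u_l(\theta-\lambda)\Big)e_\lambda .$$

For $|\theta|\le\Omega$ we have $1+|\lambda|/r_l\le2(1+2^{-l}|\lambda-\theta|)$. Summing over $\lambda$ gives $[d_l]_l\le C\Omega^2$. On $[0,1]$,

$$d_l=(I-P)(Eu_l)=E_l-E_{l+1}.$$

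*Step 3: tensor products.* Let $F=\bigotimes_jF^{(j)}$ with unit vectors $F^{(j)}\in\mathcal E_j$. Apply Steps 1 and 2 in each coordinate and set

$$g_F=\bigotimes_jE^{(j)}-\sum_{l=0}^{J-1}\sum_{j=1}^p\ \bigotimes_{i<j}E^{(i)}_{l+1}\otimes d_l^{(j)}\otimes\bigotimes_{i>j}E^{(i)}_l .$$

Every term has its spectrum in $\Sigma$. On $\mathcal X$ the sum telescopes, giving $g_F=\bigotimes_jE_J^{(j)}$. By (6), $\|g_F-F\|_{L^2(\mathcal X)}\le C\eta$ and $\sup_{\mathcal X}|g_F|\le C\sqrt N$.

For $l\le J$ we have $\Omega\le r_l\le3R$, and so $\varpi(\boldsymbol\omega)\le Cr_l\prod_j(1+|\omega_j|/r_l)^s$. Since $\Omega J=o(R)$,

$$\int\varpi\,d|\gamma_{g_F}|\le C\Omega^{2p}\sum_{l\le J}r_l\le C\Omega^{2p}R\le C\eta^pR\sqrt N .$$

*Step 4: a general target.* Approximate $f$ within $\delta/2$ by a fixed finite combination of the basis functions $e_{\boldsymbol\lambda}$, $\boldsymbol\lambda\in\prod_j\Gamma_j$. If some $\lambda_j\in Z_j$, keep the term: then $\boldsymbol\lambda\in\Sigma$ and $\varpi(\boldsymbol\lambda)=O(\Omega)=o(R\sqrt N)$. Replace every other basis function $F$ by $g_F$. Choose $\eta$ small enough and take the real part. □

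### A.3 Proof of Theorem 2

Whp $\|\mathbf y\|\le C\sqrt n$. Lemma 1 then gives the variance bound and, for each fixed $\mathbf x\in\mathcal X$,

$$\sup_{k\in\mathcal K}|\bar f_k(\mathbf x)|\le C\sqrt N\quad\text{whp}.\tag{7}$$

It remains to prove the lower bound.

**Step 1: choosing the frequencies.** By scaling down, truncating and discretising a spectral measure, we find $k_1\in\mathcal U$ with $|k_1|_s<M$ whose spectrum consists of finitely many pairs $\pm\boldsymbol\omega^{(1)},\dots,\pm\boldsymbol\omega^{(r)}$.

Since $f\not\equiv0$, there are positive integers $\nu_j$ with $\int_{\mathcal X}f\prod_j\sin(\pi\nu_jx_j)\ne0$. If $\mathbf x^*$ is the centre, Condition A lets us also require $\prod_j(-1)^{\nu_j+1}=1$. Choose $m_j\ge\max(\nu_j,2r+1)$ with the same parity as $\nu_j$.

Parametrise $\Theta_j$ by one representative of each pair $\pm\theta$, including the additional point zero when $m_j$ is even. Then $\beta=\int_{\mathcal X}f\phi$ is a polynomial in these parameters. It is not the zero polynomial, because for $\Theta_j=\Gamma_j^0\setminus\{\pm\pi\nu_j\}$ the function $\phi_j$ is a non-zero multiple of $\sin(\pi\nu_jx)$. So admissible choices with $\beta\ne0$ are dense.

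After moving the atoms of $k_1$ slightly, we may therefore assume that $\beta\ne0$ and that the first coordinate of every atom lies in $\Theta_1$. The spectrum of $k_1$ then lies in $\Sigma$ for every $\Omega$. Put $b=(M-|k_1|_s)/2$.

**Step 2: a kernel that fits $f$.** Take $\eta$, $\Omega$ and $g_0$ from Lemma 3, for a small $\delta$ chosen below. Let $B=\int\varpi\,d|\gamma_{g_0}|$, and let $k_2$ have spectral measure

$$\mu_2=\frac{b\,R^{2-2s}}{B\,\varpi}\,|\gamma_{g_0}|.$$

Then $\int\varpi^2d\mu_2=bR^{2-2s}$. We have $\langle\boldsymbol\omega\rangle^s\le R^{s-1}\varpi$ and $\varpi\ge\Omega+\|\boldsymbol\omega\|$. With $\kappa=R^{2-2s}\Omega^{-2}$, this gives

$$|k_2|_s\le b,\qquad k_2(\mathbf 0)\le b\kappa,\qquad\int\|\boldsymbol\omega\|^2d\mu_2\le bR^{2-2s}.$$

Here $\kappa\to0$ and $n\kappa\to\infty$. By (R1), $\|g_0\|_{k_2}^2=B^2R^{2s-2}/b\le\delta^2n/b$.

Let $k=k_1+k_2$ and $g=\bar f_k$. By (R3), whp $\|g\|_n\le C$ and $\|g\|_k\le C\sqrt n$. Split $g=g_1+g_2$ optimally as in (R2). Then $\sup|g_2|\le C\sqrt{n\kappa}$, so $\|g_1\|_n\le C\sqrt{n\kappa}$.

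The space $\mathcal H_{k_1}$ is a fixed finite-dimensional space of trigonometric sums. By the law of large numbers, whp $\|\cdot\|_{k_1}\le C\|\cdot\|_n$ on it. Hence, for $k^\sharp=\kappa k_1+k_2$, both $g$ and $g_0$ lie whp in the non-random ball $\{h:\|h\|_{k^\sharp}\le C\sqrt n\}$.

This has two consequences. First, by (R1),

$$\sup\|\nabla g\|\le C\sqrt n\,R^{1-s}=CR\sqrt N.\tag{8}$$

Second, if the pairs $(\mathbf x_i,\zeta_i)$ are i.i.d. with $E\zeta_1^2<\infty$, then

$$E\sup_{\|h\|_{k^\sharp}\le C\sqrt n}\Big|\frac1n\sum_i\zeta_ih(\mathbf x_i)-E\,\zeta_1h(\mathbf x_1)\Big|^2\le Ck^\sharp(\mathbf 0)\,E\zeta_1^2\to0.\tag{9}$$

This is the variance bound for the average of the Hilbert space vectors $\zeta_ik^\sharp(\cdot-\mathbf x_i)$.

Comparing $g$ with $g_0$ in (R3) yields

$$\|g-f\|_n^2\le\|g_0-f\|_n^2+\frac2n\boldsymbol\epsilon^\top(g-g_0)+\frac{\sigma^2\delta^2}{b}.$$

The first term on the right has mean at most $\delta^2\max\rho$ and variance $O(N/n)$. The second is $o_P(1)$ by (9). Applying (9) again with $\zeta_i=(\phi/\rho)(\mathbf x_i)$, and the law of large numbers to $f\phi/\rho$, we get

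$$\Big|\int_{\mathcal X}(g-f)\phi\Big|\le\delta\,\sup|\phi/\rho|\,(\max\rho+\sigma^2/b)^{1/2}+o_P(1).$$

Fix $\delta$ so small that whp $|\int_{\mathcal X}g\phi|\ge|\beta|/2$. Since $\Omega^{2p}\sim\eta^p\sqrt N$, identity (5) gives

$$\Big|\int g\,d\vartheta\Big|\ge c\sqrt N\quad\text{whp}.\tag{10}$$

**Step 3: a spike at a corner.** The measure $\vartheta$ consists of masses $\pm1$ at the corners and of fixed bounded densities on the faces of dimensions $1\le d\le p$. We show that the faces contribute $o_P(\sqrt N)$.

Fix $A$. In each $A$-cell take the smallest value of $|g(\mathbf x_i)|$. Since $\|g\|_n\le C$, the squares of these values sum to at most $C(AR)^p$. By (8), $g$ varies by at most $C\sqrt N/A$ in a cell. A face of dimension $d$ meets $\lceil AR\rceil^d$ cells, so the Cauchy–Schwarz inequality gives

$$\int_{\text{face}}|g|\le C\sqrt N/A+C(AR)^{(p-d)/2}.$$

Since $A$ is arbitrary and $d\geq1$, this proves the claim.

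By (10), whp some corner $\mathbf a$ has $|g(\mathbf a)|\ge c\sqrt N$. If $\mathbf x^*$ is the centre, our choice of parities gives opposite corners the same sign in $\vartheta$. In that case we instead choose $\mathbf a$ with $|g(\mathbf a)+g(\mathbf 1-\mathbf a)|\ge c\sqrt N$.

**Step 4: copying the spike to $\mathbf x^*$.** We construct two non-random kernels for each corner. Reflect the coordinates so that this corner is $\mathbf 0$. If $\mathbf x^*$ is not the centre, relabel them so that $x_1^*\ne1/2$.

For any $H\ge1$ there is a smooth $\psi$, odd in the first coordinate and supported in the ball of radius $1/H$, such that

$$\int_{[0,\infty)^p}\psi=H,\qquad\int|\psi|=2H,\qquad\sup|\tilde\psi|\le1 .$$

To construct it, let $\psi_0$ be a smooth probability density supported in $(0,1)$, and put $\psi_1(u)=\psi_0(u)-\psi_0(-u)$. Since $|\tilde\psi_1(\omega)|\le C\min(|\omega|,|\omega|^{-1})$, the sum $\sum_{l\ge0}|\tilde\psi_1(2^{-l}\omega)|$ is uniformly bounded. For a large integer $L$, take

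$$\frac HL\sum_{l=0}^{L-1}2^l\psi_1(2^lu_1)\prod_{j\ge2}\psi_0(u_j),$$

and shrink its support by a dilation that preserves integrals.

Let $\psi_R(\mathbf x)=R^p\psi(R\mathbf x)$ and $\Psi(\mathbf x)=\psi_R(\mathbf x^*-\mathbf x)+\psi_R(\mathbf x^*+\mathbf x)$. The transform $\tilde\Psi$ is real and even. Let $q_\pm$ be the positive and negative parts of $\tilde\Psi/2$. Then

$$k_{q_+}-k_{q_-}=\frac{(2\pi)^p}{2n}\Psi,\qquad q_\pm(\boldsymbol\omega)\le|\tilde\psi(\boldsymbol\omega/R)|.$$

As $\tilde\psi$ is a Schwartz function bounded by one, (2) holds for some $A=A(H)$.

Also $|k_{q_\pm}|_s\le C(H)$ and $k_{q_\pm}(\mathbf 0)\to0$. For a small fixed $t=t(H)>0$, the kernels $k_\pm=k+tk_{q_\pm}$ lie in $\mathcal K$ and converge uniformly to $k_1$. They therefore lie in $\mathcal U$ for large $n$.

We have $\sigma^2\alpha_i=y_i-g(\mathbf x_i)$ and $\|\boldsymbol\alpha\|\le C\sqrt n$. With $\mathbf z=2\mathbf x^*$, Lemma 2 gives

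$$|\bar f_{k_+}(\mathbf x^*)-\bar f_{k_-}(\mathbf x^*)|\ge t\Big(\frac{(2\pi)^p}{2\sigma^2}|T|-C\sqrt N\Big),\tag{11}$$

where

$$T=\frac1n\sum_i\big[\psi_R(\mathbf x_i)+\psi_R(\mathbf z-\mathbf x_i)\big]\big(y_i-g(\mathbf x_i)\big).$$

In (11) and below, $c$ and $C$ do not depend on $H$.

The terms of $T$ containing $y_i$ sum to $O_P(1)$. By (8), replacing $g(\mathbf x_i)$ by $g(\mathbf 0)$ or $g(\mathbf z)$ on the respective supports changes it by at most $C\sqrt N/H$. The sample averages of $|\psi_R(\mathbf x_i)|$ and $|\psi_R(\mathbf z-\mathbf x_i)|$ are whp at most $CH$. Hence whp

$$\Big|T+\frac{g(\mathbf 0)}n\sum_i\psi_R(\mathbf x_i)+\frac{g(\mathbf z)}n\sum_i\psi_R(\mathbf z-\mathbf x_i)\Big|\le C\sqrt N .$$

Both averages have variance $O(N/n)$ for fixed $H$. The first tends in probability to $\rho(\mathbf 0)H$. For the second there are three cases.

- If $\mathbf z\notin\mathcal X$, it is zero for large $n$.
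- If $\mathbf z\in\mathcal X$ and $\mathbf x^*$ is not the centre, then $0<z_1<1$. The average tends to zero because $\psi$ is odd in the first coordinate and $\rho$ is continuous. Also $|g(\mathbf z)|\le C\sqrt N$ by (7).
- If $\mathbf x^*$ is the centre, then $\mathbf z=\mathbf 1$ and the average tends to $\rho(\mathbf 1)H=\rho(\mathbf 0)H$.

These statements hold whp for all $2^p$ corners together. For the corner supplied by Step 3, they give $|T|\ge(cH-C)\sqrt N$. Fixing $H$ large enough in (11) completes the proof. □

### A.4 Proof of Theorem 3

For $m\ge1$, let

$$\mathcal O_m=\bigcup_{n\ge m}\Big\{k\in\mathcal K:\Pr\big(|\bar f_k(\mathbf x^*)|>m\,a_n\big)>2^{-p-2}\text{ at sample size }n\Big\}.$$

For fixed data, $\bar f_k(\mathbf x^*)$ is continuous in $k$. Fatou's lemma then shows that $\mathcal O_m$ is open.

It is also dense. By Theorem 2, for large $n$ any non-empty open set contains $2^{p+1}$ non-random kernels such that whp one of them has $|\bar f_k(\mathbf x^*)|\ge c\sqrt N$. Some member of this list does so with probability greater than $2^{-p-2}$.

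For each open ball with rational centre and radius, the kernels whose spectral measure charges that ball also form an open dense set. By Baire's theorem, the intersection of these sets with all the $\mathcal O_m$ is a dense $G_\delta$.

For $k$ in this intersection, the reverse Fatou lemma gives $\limsup_n|\bar f_k(\mathbf x^*)|/a_n=\infty$ with probability at least $2^{-p-2}$. This event is unchanged by finite permutations of the i.i.d. pairs $(\mathbf x_i,\epsilon_i)$. By the Hewitt–Savage zero–one law, its probability is one. □

### A.5 Proof of Theorem 4

Divide $\mathcal X$ into $m^p$ equal cubes. Let $\boldsymbol\Pi_m$ be the orthogonal projection in $\mathbb R^n$ onto the sample values of piecewise polynomials of degree less than $s$. Its rank is at most $Cm^p$. Taylor's formula gives

$$\|(\mathbf I-\boldsymbol\Pi_m)h\|\le C\sqrt n\,\min\{1,(\langle\boldsymbol\omega\rangle/m)^s\}\qquad\text{for }h=e_{\boldsymbol\omega}\text{ and }h=x_je_{\boldsymbol\omega}.\tag{12}$$

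Let $\mathbf K_0$ and $\mathbf G_0$ belong to $k_0$, and put $\mathbf B=\mathbf K_0\mathbf G_0^{-1}$.

**Lemma 4.** *$\operatorname{tr}\mathbf B\le CN$ and $\log\det(\mathbf G_0/\sigma^2)\le CN$.*

*Proof.* By (12), $\operatorname{tr}((\mathbf I-\boldsymbol\Pi_m)\mathbf K_0)\le Cnm^{-2s}$. For $u>0$, the matrix $\mathbf K_0(\mathbf K_0+u\mathbf I)^{-1}$ is dominated by both $\mathbf I$ and $\mathbf K_0/u$. Its trace is thus at most $C(m^p+nm^{-2s}/u)$, and also at most $Mn/u$. Optimising $m$ bounds it by $C(n/u)^{p/(p+2s)}$. Taking $u=\sigma^2$ proves the first claim. Integrating against $du/u$ over $[\sigma^2,\infty)$ proves the second. □

The next proof uses two published results.

- *The Gaussian correlation inequality* (Royen, 2014). A centred Gaussian measure satisfies $\Pr(\mathcal A\cap\mathcal A')\ge\Pr(\mathcal A)\Pr(\mathcal A')$ for closed symmetric convex sets $\mathcal A,\mathcal A'$.
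- *Gaussian concentration.* A 1-Lipschitz function $d$ of $\boldsymbol\epsilon$ has variance at most $\sigma^2$, and $\Pr(d\le Ed-u)\le e^{-u^2/(2\sigma^2)}$ for $u\geq0$.

Combining a small-ball estimate with concentration in this way follows Kuelbs and Li (1993).

**Lemma 5.** *Whp, for all $k\in\mathcal K$ and $g\in\mathcal H_k$,*

$$|\boldsymbol\epsilon^\top(g-f)|\le C\sqrt N\big(\sqrt n\,\|g-f\|_n+\|g\|_k\big)+N .$$

*Proof.* Let $\boldsymbol\Pi=\boldsymbol\Pi_{\lceil R\rceil}$. Since $E\|(\mathbf I-\boldsymbol\Pi)f\|^2\le CN$, whp $\|(\mathbf I-\boldsymbol\Pi)f\|\le N/(2\sigma)$. Condition on the design and on such an $f$. For a large constant $C_1$, let $\mathcal A$ be the set of $\mathbf u\in\mathbb R^n$ satisfying

$$\|\boldsymbol\Pi\mathbf u\|\le C_1\sqrt N,\qquad|\mathbf u^\top(\mathbf I-\boldsymbol\Pi)f|\le N,\qquad|\mathbf u^\top(\mathbf I-\boldsymbol\Pi)e_{\boldsymbol\omega}|\le C_1\sqrt N\langle\boldsymbol\omega\rangle^s\ \text{ for all }\boldsymbol\omega.$$

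The noise satisfies each of the first two constraints with probability at least $1/2$.

For the third, put $Y(\boldsymbol\omega)=\boldsymbol\epsilon^\top(\mathbf I-\boldsymbol\Pi)e_{\boldsymbol\omega}$. On a cube $\mathbf j+[0,1]^p$ with $\mathbf j\in\mathbb Z^p$, Sobolev's inequality gives $\sup|Y|^{p+1}\le C\int(|Y|^{p+1}+\|\nabla Y\|^{p+1})$. The variables $Y$ and $\partial_jY$ are Gaussian, and (12) bounds their standard deviations.

Recall that $\sqrt N=\sqrt nR^{-s}$. For $C_1$ large, Markov's inequality shows that the third constraint fails on this cube with probability at most

$$\pi_{\mathbf j}=\tfrac12\min\{1,(R/\langle\mathbf j\rangle)^{s(p+1)}\}.$$

These numbers sum to at most $CN$. The correlation inequality gives $\Pr(\boldsymbol\epsilon\in\mathcal A)\ge\frac14\prod_{\mathbf j}(1-\pi_{\mathbf j})\ge e^{-CN}$.

Apply concentration to $d=\operatorname{dist}(\boldsymbol\epsilon,\mathcal A)$. Since $\Pr(d=0)\ge e^{-CN}$, we get $Ed\le C\sqrt N$. Thus whp there is a $\mathbf u\in\mathcal A$ with $\|\boldsymbol\epsilon-\mathbf u\|\le C\sqrt N$. Now

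$$\boldsymbol\epsilon^\top(g-f)=(\boldsymbol\epsilon-\mathbf u+\boldsymbol\Pi\mathbf u)^\top(g-f)+\mathbf u^\top(\mathbf I-\boldsymbol\Pi)g-\mathbf u^\top(\mathbf I-\boldsymbol\Pi)f .$$

By (R1), $\int\langle\boldsymbol\omega\rangle^sd|\gamma_g|\le\sqrt M\|g\|_k$. The three constraints therefore bound the three terms as claimed. □

**Proof of part 1.** Given the design, $\mathbf y^\top\mathbf G_0^{-1}\mathbf y$ and $\|\boldsymbol\epsilon\|^2/\sigma^2$ are $\chi^2_n$ variables with covariance $2\sigma^2\operatorname{tr}\mathbf G_0^{-1}$. Their difference has mean zero and variance $4\operatorname{tr}\mathbf B$, so it is at most $N$ whp.

Every kernel has $\log\det(\mathbf G/\sigma^2)\ge0$. By Lemma 4, each $k\in\mathcal K_\tau$ therefore satisfies

$$\sigma^2\mathbf y^\top\mathbf G^{-1}\mathbf y\le\|\boldsymbol\epsilon\|^2+C(N+\tau).$$

For $g=\bar f_k$, fact (R3) turns this into

$$n\|g-f\|_n^2+\sigma^2\|g\|_k^2\le2\boldsymbol\epsilon^\top(g-f)+C(N+\tau).$$

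Lemma 5 and Young's inequality bound the left side by $C(N+\tau)$. This proves the first inequality of part 1.

Take $\mathbf v$ from Lemma 1 at $\mathbf x^*$. By (1) and (R1),

$$|g(\mathbf x^*)-f(\mathbf x^*)|\le C\sqrt{N/n}\,\big(\|g\|_k+\sqrt n\,\|g-f\|_n\big)+|\mathbf v^\top f-f(\mathbf x^*)|.$$

The last term does not depend on $k$ and is $O_P(\sqrt{N/n})$ by (1). This proves the second inequality. □

**Proof of part 2.** We add spectral mass at frequencies where the residuals happen to push the prediction upwards. Condition on a design for which Lemmas 1 and 2 hold, with a large $A$ chosen below. Until $A$ is fixed, the constants do not depend on it.

Let $\boldsymbol\alpha=\mathbf G_0^{-1}\mathbf y$, $\mathcal Q=[-AR,AR]^p$ and $W=|\mathcal Q|=(2A)^pN$. For $\mathbf u\in\mathbb R^n$ put

$$z_{\mathbf u}(\boldsymbol\omega)=n^{-1/2}\sum_iu_i\,e_{\boldsymbol\omega}(\mathbf x_i-\mathbf x^*).$$

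For symmetric $S\subset\mathcal Q$, write $k_S$ for $k_q$ with $q=1_S$. This $q$ satisfies (2), and

$$\mathbf u^\top\mathbf K_S\mathbf u=\int_S|z_{\mathbf u}|^2\le C\|\mathbf u\|^2,\qquad\operatorname{tr}\mathbf K_S=|S|.\tag{13}$$

We choose $S=\{\boldsymbol\omega\in\mathcal Q:\operatorname{Re}z_{\sigma\boldsymbol\alpha}(\boldsymbol\omega)\ge2\}$.

*The set $S$ is large.* The vector $\boldsymbol\xi=\mathbf G_0^{-1/2}\mathbf y$ is standard normal, and $\sigma\boldsymbol\alpha=(\mathbf I-\mathbf B)^{1/2}\boldsymbol\xi$. Lemma 4, (13) and Chebyshev's inequality for Gaussian quadratic forms give, whp,

$$\|\sigma\boldsymbol\alpha-\boldsymbol\xi\|^2\le\boldsymbol\xi^\top\mathbf B\boldsymbol\xi\le CN,\qquad\sigma^2\boldsymbol\alpha^\top\mathbf K_{\mathcal Q}\boldsymbol\alpha\le2W.\tag{14}$$

By (13), the function $\Phi(\mathbf u)=\int_{\mathcal Q}\min\{1,(\operatorname{Re}z_{\mathbf u}-2)_+\}$ is $C\sqrt W$-Lipschitz.

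The variance of $\operatorname{Re}z_{\boldsymbol\xi}(\boldsymbol\omega)$ is $n^{-1}\sum_i\cos^2(\boldsymbol\omega^\top(\mathbf x_i-\mathbf x^*))\le1$. Its average over $\mathcal Q$ is at least $3/8$, because a product of values of $\sin u/u$ is at least $-1/4$. The variance is therefore at least $1/4$ on at least a sixth of $\mathcal Q$, and $E\Phi(\boldsymbol\xi)\ge cW$.

Concentration and (14) now give, whp,

$$|S|\ge\Phi(\sigma\boldsymbol\alpha)\ge cW-C\sqrt{NW}.$$

*The prediction moves.* By (13) and (14), $\|\mathbf K_S\boldsymbol\alpha\|^2\le\|\mathbf K_S\|\,\boldsymbol\alpha^\top\mathbf K_S\boldsymbol\alpha\le CW$. Also

$$\sum_ik_S(\mathbf x^*-\mathbf x_i)\alpha_i=n^{-1/2}\int_S\operatorname{Re}z_{\boldsymbol\alpha}\ge\frac{2|S|}{\sigma\sqrt n}.$$

Whenever $k_0+tk_S\in\mathcal K$, inequality (3) gives

$$\bar f_{k_0+tk_S}(\mathbf x^*)-\bar f_{k_0}(\mathbf x^*)\ge\frac{t}{\sqrt n}\big(cW-C\sqrt{NW}\big)\ge\frac{tN}{\sqrt n},$$

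once $A$ is fixed large enough.

Now $|k_S|_s\le C$ and $\sup|k_S|\le CN/n$. Choose a constant $t_0>0$ such that $k_0+t_0k_S\in\mathcal K$ and $t_0\|\mathbf K_S\|\le\sigma^2/2$.

*The likelihood does not decrease.* For $0\le t\le t_0$, let $\mathbf G_t=\mathbf G_0+t\mathbf K_S$. The resolvent identity gives

$$\mathbf y^\top(\mathbf G_0^{-1}-\mathbf G_t^{-1})\mathbf y=t\boldsymbol\alpha^\top\mathbf K_S\boldsymbol\alpha-t^2\boldsymbol\alpha^\top\mathbf K_S\mathbf G_t^{-1}\mathbf K_S\boldsymbol\alpha\ge\frac t2\boldsymbol\alpha^\top\mathbf K_S\boldsymbol\alpha\ge\frac{2t|S|}{\sigma^2}.$$

On the other hand, $\log\det\mathbf G_t-\log\det\mathbf G_0\le t\operatorname{tr}(\mathbf G_0^{-1}\mathbf K_S)\le t|S|/\sigma^2$. Hence $k_0+tk_S\in\mathcal K_0$.

By continuity in $t$, every value between $\bar f_{k_0}(\mathbf x^*)$ and $\bar f_{k_0}(\mathbf x^*)+t_0N/\sqrt n$ is attained. Applying the argument to $-\mathbf y$ gives the values on the other side. Finally, Lemma 1 gives $\bar f_{k_0}(\mathbf x^*)-f(\mathbf x^*)=O_P(\sqrt{N/n})=o_P(N/\sqrt n)$, which proves part 2.

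The last assertion of the theorem follows from parts 1 and 2 and the bound $\mathcal V_k(\mathbf x^*)\le CN/n$. □

### A.6 Proof of Theorem 5

**Lemma 6.** *Let $0<a<\pi/2$ and $\theta=a\cot a\in(0,1)$. For all $u\ge0$,*

$$\frac{|\sin(au)|}{\sin a}\le\theta u+(1-\theta)\,|\sin(\pi u/2)|.$$

*Proof.* On $[0,2]$ both sines are non-negative. Let $d(u)$ be the right side minus the left. Then $d(0)=d(1)=d'(1)=0$, so Rolle's theorem gives a zero $u_0\in(0,1)$ of $d''$. Moreover,

$$\frac{d''(u)}{\sin(\pi u/2)}=\frac{a^2}{\sin a}\,\frac{\sin(au)}{\sin(\pi u/2)}-\frac{(1-\theta)\pi^2}{4}$$

is increasing on $(0,2)$, because $v\cot v$ decreases on $(0,\pi)$.

Thus $d$ is convex on $[u_0,2]$, and it is non-negative there because of its double zero at 1. On $[0,u_0]$ it is concave with non-negative endpoint values, so it is non-negative there too.

Increasing $u$ by 2 raises the right side by $2\theta$. It raises the left side by at most $\sin(2a)/\sin a=2\cos a\le2\theta$. This extends the inequality to all $u\ge0$. □

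*Proof of Theorem 5.* Dividing $k$ by $\sigma_0^2$, we may assume that $\mu$ is a probability measure. Put $a=\|\mathbf x\|_{\mathbf C}/\sqrt2$. The cases $a=0$ and $a=\pi/2$ are immediate, so let $0<a<\pi/2$.

Draw $\boldsymbol\omega$ from $\mu$ and let $Y=|\boldsymbol\omega^\top\mathbf x|/(2a)$. Then $EY^2=1/2$. Non-negativity of $k$ gives

$$E\sin^2(\pi Y/2)=\tfrac12\big(1-k(\pi\mathbf x/(2a))\big)\le\tfrac12 .$$

Squaring Lemma 6 and using convexity of the square, we obtain

$$\frac{E\sin^2(aY)}{\sin^2a}\le\theta\,EY^2+(1-\theta)\,E\sin^2(\pi Y/2)\le\frac12 .$$

Therefore $k(\mathbf x)=1-2E\sin^2(aY)\ge\cos^2a$, which is the claim. □
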